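# A Constant-Factor Approximation for Integrated Lot Sizing and Maintenance Planning with Monotone Degradation and Comparable Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-item lot sizing on a machine whose capacity decreases with the time elapsed since its last preventive maintenance. We give a polynomial-time $50\rho$-approximation algorithm for instances whose setup costs lie within a factor $\rho$ of one another. The algorithm respects all capacities exactly. Its guarantee holds for every non-increasing degradation function, for arbitrary demands, and for arbitrary non-negative maintenance and holding costs. It also holds when the quantity produced between two maintenances is limited. The algorithm rounds a new linear relaxation whose integrality gap is at most $50\rho$, whereas the Dantzig-Wolfe relaxation over maintenance plans has an unbounded gap already for $\rho=1$. Finally, we show that there is a constant $c>0$ such that, for all large $\rho$, achieving the ratio $\rho^c$ is NP-hard when setup costs may vary by item and period.

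**Keywords:** lot sizing, preventive maintenance, approximation algorithms, valid inequalities, integrality gap

## 1. Introduction

The Capacitated Lot Sizing Problem treats the capacity of each period as given. When the machine wears out, capacity is itself a decision: it falls over time and can be restored, at a cost, by preventive maintenance. Dansou et al. [8], building on Shamsaei and Van Vyve [18], call the resulting model the integrated capacitated lot sizing and maintenance planning problem (CLSPM).

Their study pursues two goals. The first is a strong formulation that accommodates different degradation functions. They prove that their formulation is as strong as a Dantzig-Wolfe (DW) reformulation over all maintenance plans, yet they observe only modest computational gains. The second goal is a fast method that returns good plans, for which they test a heuristic with no worst-case guarantee. This leaves open whether some relaxation, or some polynomial algorithm, stays within a bounded factor of the optimum however the machine degrades.

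We answer both questions positively when the setup costs lie within a bounded ratio $\rho$ of one another. The instances of [8] have $\rho\le2$.

Two obstacles separate the CLSPM from the lot sizing problems for which such guarantees are known. First, maintenances do not add up. A maintenance that closely follows another may restore almost nothing, so buying twice as much maintenance does not buy twice as much capacity. Second, additional capacity may appear in periods where using it requires many new setups.

The paper makes three contributions.

1. We introduce *block cover inequalities*, which bring the integrality gap from unbounded down to at most $50\rho$ (Theorem 1).
2. We give a polynomial-time $50\rho$-approximation algorithm (Theorem 2). To our knowledge it is the first approximation guarantee for the CLSPM. The only assumption on age-dependent degradation is that a more recent maintenance never gives less capacity. We also allow a limit on the quantity produced between maintenances, a simple form of the quantity-dependent wear proposed as future work in [8].
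3. We prove that polynomial dependence on $\rho$ is necessary unless P = NP (Theorem 3). The best achievable ratio is therefore $\rho^{\Theta(1)}$ as $\rho$ grows, with or without degradation.

Section 2 reviews related work. Section 3 defines the problem and the relaxation. Section 4 presents the algorithm, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature review

We review integrated models first, then approximation algorithms, and finally the techniques that we borrow.

### 2.1. Maintenance and lot sizing

Aghezzaf et al. [2] integrate preventive maintenance into production planning through failure rates. Shamsaei and Van Vyve [18] give mixed-integer formulations for a capacity that decays between maintenances. Dansou et al. [8] introduce variables that record the last maintenance, treat three degradation functions, and apply relax-and-fix and fix-and-optimize. Absi et al. [1] study the exact complexity of models with age-based maintenance.

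### 2.2. Approximation algorithms and lot sizing

The closest results concern multi-item lot sizing with hard capacities, one joint ordering cost per period, and no item setup costs. Levi et al. [13] obtain the ratio 2 for constant capacities, and Li [15] obtains the ratio 10 for time-varying capacities. Li's problem is the special case of the CLSPM in which setups are free and a maintenance provides capacity for one period only. We do not improve his constant in that case.

Chen et al. [7] give a 2-approximation for fixed charge transportation with uniform fixed costs. This covers lot sizing with given capacities, equal setup costs and a single demand per item. Federgruen et al. [9] analyze progressive interval heuristics for given capacities, under conditions on the parameters. Table 1 summarizes the closest results.

**Table 1: Worst-case ratios for multi-item lot sizing with hard capacities**

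| Reference | Capacity | Fixed costs | Ratio |
|---|---|---|---|
| Levi et al. [13] | Constant | Joint orders | 2 |
| Li [15] | Time-varying | Joint orders | 10 |
| Chen et al. [7] | Time-varying | Equal setups, one demand per item | 2 |
| Dansou et al. [8] | Three degradation functions | Setups and maintenance | None |
| This paper | Any monotone degradation, usage limit | Setups within ratio $\rho$, and maintenance | $50\rho$ |

### 2.3. Techniques taken from earlier work

Our inequalities use the coefficient truncation of the knapsack cover inequalities of Carr et al. [4]. As in [4, 13, 15], the rounding procedure also serves as a separation routine. The interval requirements of Section 4.2 are a two-sided version of those of Li [15].

Proposition 3 rests on a coloring procedure of Asinowski et al. [3], combined with a threshold view of capacities similar to that of Chakrabarty et al. [6]. We also use the cost rounding of Hassin [12], the shifted-grid rounding known from joint replenishment [14], and a count of basic variables that goes back to Manne [16]. Theorem 3 adapts a reduction of Chakrabarty et al. [5].

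The new ingredients are a linearization of the effect of maintenance over blocks of periods, and a reassignment of production that controls holding costs and setups together.

## 3. The integrated problem and its relaxation

This section states the problem, introduces a way of describing capacity decisions, and builds the relaxation.

### 3.1. Problem description

Let $I$ be the set of items and $T=\{1,\dots,n\}$ the set of periods. Intervals of $T$ are sets of consecutive periods. We write $v(X)=\sum_{t\in X}v_t$ and $a^+=\max\{a,0\}$.

A *maintenance plan* is a set $S\subseteq T$ with $1\in S$. It partitions $T$ into *cycles*, each running from one maintenance to the period before the next, or to $n$. If period $t$ lies in the cycle that starts at $k$, its capacity is $c_t(S)=C_{kt}$. We assume throughout that

$$C_{1t}\le C_{2t}\le\dots\le C_{tt}\qquad\forall t\in T.\tag{1}$$

In addition, at most $A$ units may be produced in each cycle. Taking $A$ equal to the total demand removes this *usage limit*.

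A *solution* consists of a maintenance plan and quantities $x_{ikt}\ge0$, for $k\le t$, produced in period $k$ for the demand $d_{it}$. It must meet every demand and respect the capacities and the usage limit. It pays $mc_k$ for each $k\in S$, a setup cost $sc_{ik}$ if item $i$ is produced in period $k$, and $hc_{ik}$ per unit of item $i$ in stock at the end of period $k$.

All data are non-negative integers, since rational data can be scaled. We consider feasible instances only. Let $\sigma=\max_{i,t}sc_{it}$, and let $\rho\ge1$ satisfy $\sigma\le\rho\, sc_{it}$ for all $i,t$.

### 3.2. Capacity degradation functions

Condition (1) holds whenever $C_{kt}$ is a non-increasing function of the age $t-k$. This includes the three functions of [8]:

- exponential, with $C_{kt}=C_{max}\alpha^{t-k}$;
- linear, with $C_{kt}=C_{max}(1-\beta(t-k))^+$;
- dirac, with $C_{kt}=C_{max}$ for $t-k\le\gamma$ and $C_{kt}=C_{low}$ otherwise.

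The function may also differ from period to period. To make the first maintenance optional, prepend a period with no demand, no capacity and a free maintenance.

### 3.3. Frames

A *frame* is a pair $(S,U)$, where $S$ is a maintenance plan and $U\subseteq T$ is the set of *active* periods, those in which production is allowed. The largest quantity that the frame can produce within $X\subseteq T$ is

$$\operatorname{cap}_{S,U}(X)=\sum_{Z\text{ cycle of }S}\min\Big\{A,\sum_{t\in Z\cap X\cap U}c_t(S)\Big\}.\tag{2}$$

This quantity is non-decreasing in $U$. It is also non-decreasing in $S$, by (1) and because $\min\{A,a+b\}\le\min\{A,a\}+\min\{A,b\}$.

For an interval $B$, let $B^\circ=B\setminus\{\min B\}$. A *local frame* of $B$ is a frame $F=(S,U)$ on the horizon $B$, so that $\min B\in S\subseteq B$ and $U\subseteq B$. Its *value* and *price* are

$$W(F)=\operatorname{cap}_{S,U}(B),\qquad \pi(F)=mc(S\cap B^\circ)+\sigma|U|.$$

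**Proposition 1.** *For each interval $B$, one can compute in polynomial time a list $\mathcal F_B$ of local frames, strictly increasing in both value and price, with the following property. For every local frame $G$ of $B$, some $F\in\mathcal F_B$ has $W(F)\ge W(G)$ and $\pi(F)\le1.1\,\pi(G)$.*

*Proof.* See Appendix A. □

### 3.4. Mathematical formulation

Table 2 lists the variables.

**Table 2: Variables of the relaxation**

| Variable | Meaning in a solution |
|---|---|
| $x_{ikt}$ | Quantity of item $i$ produced in period $k$ for period $t$ |
| $y_{ik}$ | Item $i$ is produced in period $k$ |
| $z_k$ | A maintenance takes place in period $k$ |
| $u_k$ | Some item is produced in period $k$ |
| $\xi_{BF}$ | The frame $F\in\mathcal F_B$ represents the solution on the interval $B$ |

Write $x_{it}(X)=\sum_{k\in X,\,k\le t}x_{ikt}$. The holding cost, the maintenance cost and the number of setups are

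$$H(x)=\sum_{i,t}\sum_{a<t}hc_{ia}\,x_{it}([1,a]),\qquad M(z)=\sum_k mc_kz_k,\qquad N(y)=\sum_{i,k}y_{ik}.$$

The polynomial-size part of the relaxation is

$$\min\ H(x)+M(z)+\sum_{i,k}sc_{ik}y_{ik}\tag{3}$$

$$\text{s.t.}\quad x_{it}(T)=d_{it}\qquad\forall i,t\tag{4}$$

$$x_{ikt}\le d_{it}y_{ik}\qquad\forall i,\ k\le t\tag{5}$$

$$u_k\le\sum_i y_{ik}\qquad\forall k\tag{6}$$

$$\sum_{F\in\mathcal F_B}\xi_{BF}=1\qquad\forall\text{ intervals }B\tag{7}$$

$$\sum_{F\in\mathcal F_B}\pi(F)\xi_{BF}\le1.1\Big(\sum_{k\in B^\circ}mc_kz_k+\sigma u(B)\Big)\qquad\forall\text{ intervals }B\tag{8}$$

$$z_1=1,\qquad x,\xi\ge0,\qquad 0\le y,z,u\le1.\tag{9}$$

Every solution induces a point satisfying (4)–(9), at which (3) equals its cost. Let $S$ be its maintenance plan and $U$ its set of production periods, and let $y,z,u$ be the indicator vectors. For each interval $B$, apply Proposition 1 to the local frame $((S\cap B)\cup\{\min B\},\,U\cap B)$, and set $\xi_{BF}=1$ for the frame $F$ obtained. Since (2) is monotone in $S$, the solution produces at most $W(F)$ units within $B$.

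### 3.5. Block cover inequalities

A block cover inequality is specified by the following choices.

- A maintenance plan $S_0$. Its cycles are called *blocks*, and we put $b_t=c_t(S_0)$.
- A set $U_0\subseteq T$, and a *base frame* $F_B\in\mathcal F_B$ for each block $B$.
- An interval $V$, and a set $J$ of demands $(i,t)$ with total quantity $d(J)$.
- A label, *open* or *saturated*, for each *end block*. The end blocks are the first and last blocks that meet $V$, and they may coincide. The blocks strictly between them are *inner*.

Let $O$ be the set of periods of $V$ that lie in open end blocks. Define

$$\Gamma=A\cdot\#\{\text{saturated end blocks}\}+b(O\cap U_0)+\sum_{B\text{ inner}}W(F_B),\qquad\Delta=d(J)-\Gamma,$$

$$\Phi=\sum_{t\in O\setminus U_0}\min\{b_t,\Delta\}\,u_t+\sum_{B\text{ inner}}\ \sum_{F\in\mathcal F_B}\min\{(W(F)-W(F_B))^+,\Delta\}\,\xi_{BF}.$$

For $\Delta>0$, the *block cover inequality* is

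$$\sum_{(i,t)\in J}x_{it}(T\setminus V)+\Delta\sum_{B\text{ end}}z(B^\circ)+\Phi\ \ge\ \Delta.\tag{10}$$

Here $\Delta$ is the part of the demand $J$ that the base capacity $\Gamma$ cannot supply. Unless a maintenance occurs inside an end block, this part must be produced outside $V$ or covered by capacity beyond the base.

**Proposition 2.** *The point induced by any solution satisfies every inequality (10).*

*Proof.* All terms on the left are non-negative. If the solution has a maintenance in $B^\circ$ for some end block $B$, the second term alone is at least $\Delta$.

Otherwise each end block $B$ lies within one cycle of the solution, and this cycle starts no later than $\min B$. By (1), production within $V\cap B$ is at most $\min\{A,\sum_{t\in V\cap B}b_tu_t\}$. Production within an inner block $B$ is at most $\sum_FW(F)\xi_{BF}$. Total production within $V$ is therefore at most $\Gamma+\Phi'$, where $\Phi'$ is $\Phi$ without the truncations at $\Delta$. It follows that

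$$\sum_{(i,t)\in J}x_{it}(T\setminus V)+\Phi'\ge\Delta.$$

The variables in $\Phi'$ are binary. Hence either $\Phi=\Phi'$, or one term of $\Phi$ equals $\Delta$. In both cases (10) holds. □

We denote by $(FL\text{-}BC)$ the linear program (3)–(10).

**Theorem 1.** *Under the assumptions of Section 3.1, let $LP$ be the value of $(FL\text{-}BC)$ and $OPT$ the optimal cost. Then $LP\le OPT\le50\rho\,LP$.*

*Proof.* See Section 4.4. □

No such bound holds for the relaxations in [8]. Take one item, two periods, unit setup costs and no holding costs. Let the degradation be exponential with $\alpha=1/2$ and $C_{max}=2L$, and set

$$d_1=2L,\qquad d_2=L+1,\qquad mc_1=0,\qquad mc_2=L.$$

Period 1 is full, so the second maintenance is necessary and $OPT=L+2$. Mixing the plans $\{1\}$ and $\{1,2\}$ with weights $1-1/L$ and $1/L$ gives capacity $L+1$ in period 2. The extended maintenance relaxation of [8] and its DW reformulation thus have value at most 3.

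## 4. Solving the CLSPM via rounding

This section proves the main result.

**Theorem 2.** *Consider feasible instances of the CLSPM that satisfy (1), with or without a usage limit. There is a deterministic polynomial-time algorithm that returns a solution of cost at most*

$$4H^*+38M^*+50\,\sigma N^*,$$

*where $H^*$, $M^*$ and $N^*$ are the holding cost, the maintenance cost and the number of setups of any solution. In particular, it is a $50\rho$-approximation algorithm when the setup costs lie within a factor $\rho$ of one another.*

Fix a point $(x,y,z,u,\xi)$ satisfying (4)–(9). We first round it to a frame, and then construct production within that frame.

### 4.1. Selection on a line

The following tool is used twice. Its limit of one element per group is what lets us add up the gains from maintenance.

**Proposition 3.** *Let $m$ elements be arranged on a line and partitioned into groups of consecutive elements. Each element $e$ has a non-negative rational mass $\mu_e$, weight $w_e$ and cost $\kappa_e$. Suppose that each group has mass at most 1. One can find in polynomial time a set $Q$ with at most one element per group such that $\kappa(Q)\le\sum_e\mu_e\kappa_e$ and*

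$$w(Q\cap E)\ \ge\ \frac13\sum_{e\in E}\mu_e\min\{w_e,\Delta\}-\frac{19}{18}\Delta\tag{11}$$

*for every set $E$ of consecutive elements and every $\Delta>0$.*

*Proof.* See Appendix B. □

### 4.2. Building the frame

**Step 1: blocks.** For $\theta\in(0,1/16]$, let $S_0(\theta)$ consist of the periods $k$ for which the real interval $\big(z([1,k-1]),\,z([1,k])\big]$ contains a point of $\theta+\frac1{16}\mathbb Z$. This set contains period 1, since $z_1=1$.

For uniform $\theta$, period $k$ is chosen with probability at most $16z_k$. There are $O(n)$ distinct sets $S_0(\theta)$, and we let $S_0$ be the cheapest. The periods of $B^\circ$ contain no grid point, so

$$mc(S_0)\le16M(z),\qquad z(B^\circ)<\tfrac1{16}\quad\text{for every block }B.\tag{12}$$

**Step 2: active periods.** Let $U_0=\{t:u_t\ge1/20\}$. Apply Proposition 3 to the remaining periods in time order. Each period forms its own group, with mass $20u_t$, weight $b_t$ and cost 1. The selected set $U_1$ satisfies

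$$|U_0\cup U_1|\le20\,u(T).\tag{13}$$

**Step 3: local frames.** For each block $B$, let $F_B$ be the frame of largest value in $\mathcal F_B$ such that

$$\sum_{F:\,W(F)\ge W(F_B)}\xi_{BF}\ge\tfrac1{20}.$$

Call the frames of $\mathcal F_B$ with value above $W(F_B)$ *upgrades*. Give an upgrade $F$ the mass $20\xi_{BF}$, the weight $W(F)-W(F_B)$ and the cost $\pi(F)-\pi(F_B)$. The upgrades of $B$ form one group. By the choice of $F_B$, its mass $\mu_B$ satisfies $0<1-\mu_B\le20\xi_{BF_B}$.

Arrange the groups in time order and apply Proposition 3. Let $G_B$ be the selected upgrade of $B$, or $F_B$ if there is none. Then

$$\sum_B\pi(G_B)\le\sum_B\Big((1-\mu_B)\pi(F_B)+\sum_{F\text{ upgrade}}20\xi_{BF}\pi(F)\Big)\le20\sum_B\sum_F\pi(F)\xi_{BF}.\tag{14}$$

Let $S$ be the union of the maintenance sets of the frames $G_B$, so that $S\supseteq S_0$. Let $U$ be the union of $U_0$, $U_1$ and the active sets of these frames. From (12)–(14), (8) and (6),

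$$mc(S)+\sigma|U|\le16M(z)+20\sigma u(T)+22\big(M(z)+\sigma u(T)\big)\le38M(z)+42\sigma N(y).\tag{15}$$

It remains to see whether this frame has enough capacity. Define the *requirement* of an interval $V$ by

$$R(V)=\sum_{i,t}\big(d_{it}-4x_{it}(T\setminus V)\big)^+.$$

**Proposition 4.** *If $\operatorname{cap}_{S,U}(V)<R(V)$ for an interval $V$, then a violated inequality (10) can be found in polynomial time.*

*Proof.* Use $V$ together with the sets $S_0$, $U_0$ and the frames $F_B$ constructed above. Let $J$ be the set of demands with a positive term in $R(V)$. Label an end block $B$ saturated if $b(V\cap B\cap(U_0\cup U_1))\ge A$, and open otherwise. Put

$$\chi=\sum_{(i,t)\in J}x_{it}(T\setminus V),\qquad g=b(O\cap U_1)+\sum_{B\text{ inner}}\big(W(G_B)-W(F_B)\big).$$

Since $S\supseteq S_0$, the capacity (2) is additive over blocks. By monotonicity, an inner block contributes at least $W(G_B)$ to the capacity of $V$. An end block contributes at least $\min\{A,\,b(V\cap B\cap(U_0\cup U_1))\}$. Hence

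$$\Gamma+g\le\operatorname{cap}_{S,U}(V)<R(V)=d(J)-4\chi.$$

Thus $g+4\chi<\Delta$, which gives $\Delta>0$, $\chi<\Delta/4$ and $g<\Delta$.

The terms of $\Phi$ correspond to at most three sets of consecutive elements. There is one set in Step 2 for each open end block, and one in Step 3 for all the inner blocks together. The selected elements of these sets have total weight $g$. Adding the corresponding inequalities (11) yields

$$\frac{20}{3}\Phi-\frac{19}{6}\Delta\le g<\Delta,$$

so $\Phi<5\Delta/8$. By (12), the left side of (10) is less than $\Delta/4+2\Delta/16+5\Delta/8=\Delta$. □

### 4.3. Building the production plan

We say that quantities $x'$ *fit* the frame $(S,U)$ if they form a solution with the plan $S$ and use only periods of $U$.

**Proposition 5.** *Suppose that $\operatorname{cap}_{S,U}(V)\ge R(V)$ for every interval $V$. Then one can compute in polynomial time quantities $x'$ that fit $(S,U)$ and satisfy, for all $i$, $t$ and $a$,*

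$$x'_{it}([1,a])\le4\,x_{it}([1,a]),\qquad x'_{it}([a,n])\le4\,x_{it}([a,n]).\tag{16}$$

*Proof.* See Appendix C. □

The first inequality limits early production and gives $H(x')\le4H(x)$. The second limits late production, which allows us to consolidate setups.

**Proposition 6.** *Given $x'$ as in Proposition 5, one can compute in polynomial time quantities $x''$ that fit $(S,U)$, satisfy $H(x'')\le H(x')$, and use at most $8N(y)+|U|$ setups.*

*Proof.* See Appendix D. □

### 4.4. The complete algorithm

**Algorithm 1** Round or separate

1. Input: a point satisfying (4)–(9).
2. Build the frame $(S,U)$ by Steps 1–3.
3. If some interval $V$ has $\operatorname{cap}_{S,U}(V)<R(V)$, return the inequality of Proposition 4.
4. Otherwise compute $x'$ and $x''$ by Propositions 5 and 6, and return the solution $(S,x'')$.

Algorithm 1 runs in polynomial time. By (15), any solution that it returns costs at most

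$$4H(x)+mc(S)+\sigma\big(8N(y)+|U|\big)\ \le\ f:=4H(x)+38M(z)+50\sigma N(y).\tag{17}$$

*Proof of Theorem 1.* Proposition 2 gives $LP\le OPT$. At an optimal point of $(FL\text{-}BC)$ no inequality (10) is violated, so Algorithm 1 returns a solution. Since $\sigma N(y)\le\rho\sum_{i,k}sc_{ik}y_{ik}$, its cost is at most $50\rho\,LP$. □

*Proof of Theorem 2.* Let $f^*$ be the minimum of $f$ over the points induced by solutions. Once the maintenances and setups are fixed, choosing production is a minimum-cost flow problem with integer data. Hence $f^*$ is an integer, and it has a computable upper bound of polynomial encoding length.

For an integer $v$, let $P_v$ be the polytope defined by (4)–(10) and $f\le v$. Its inequalities have polynomial encoding length; in particular, the coefficients of (10) are integers bounded by the total demand. Given a separation oracle, the ellipsoid method decides in polynomial time whether such a polytope is empty [11, Theorem 6.4.1].

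We answer each query by checking (4)–(9) and $f\le v$, and then running Algorithm 1. If it returns a solution, we stop with a *success*, and the cost is at most $v$ by (17). If this never happens, every query has been answered with a violated inequality of $P_v$. The method then concludes that $P_v$ is empty, and Proposition 2 gives $v<f^*$.

The value $v=-1$ fails, and every $v\ge f^*$ succeeds. Bisection therefore finds an integer $v$ that succeeds while $v-1$ fails. Then $v\le f^*$, and the solution found for $v$ proves the theorem. □

## 5. Limits of approximation

Chen et al. [7, Theorem 7] show that pure fixed charge transportation with unit fixed costs has no polynomial-time approximation scheme unless NP ⊆ BPP. This problem is a special case of the CLSPM with $\rho=1$: sources become periods, and sinks become items that are due in the last period. Under that assumption, the ratio for $\rho=1$ cannot be brought arbitrarily close to 1.

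The next result shows that a restriction on setup costs is needed.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large integer $\rho$, it is NP-hard to approximate the CLSPM within the factor $\rho^c$ on instances with setup costs $sc_{it}\in[1,\rho]$. This holds even with constant capacity, no usage limit, and no holding or maintenance costs.*

*Proof.* See Appendix E. □

## 6. Conclusion

When setup costs lie within a bounded ratio, the CLSPM has a constant-factor approximation algorithm and a relaxation with a constant integrality gap. Neither constant depends on the monotone degradation function, the usage limit, the horizon or the number of items. Convexifying the maintenance plans alone cannot achieve this. Block cover inequalities do so by linking maintenance to the demand of each interval.

The guarantees are worst-case bounds, far above the gaps observed in [8], and we have not tested the inequalities computationally. Steps 1–3 and Proposition 4 give a combinatorial routine for generating them that could be used in branch-and-cut.

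Three cases remain open. The first is whether a constant ratio is possible for setup costs that differ widely between items but are constant over time, a case that Theorem 3 does not cover. The second is the variant CLSPM-P of [8], in which the machine ages only in periods with production. The third is maintenance downtime that violates (1).

## Appendix A. Proof of Proposition 1

A local frame of $B$ is a sequence of cycles. A cycle $[k,k')$ with $r$ active periods contributes $\sigma r$ to the price, plus $mc_k$ if $k\ne\min B$. Its largest possible contribution to the value is the minimum of $A$ and the sum of the $r$ largest numbers $C_{kt}$ with $t\in[k,k')$.

Represent each triple $(k,k',r)$ by an arc from $k$ to $k'$ with this price and value. This gives an acyclic multigraph with $O(n^3)$ arcs. Every path from $\min B$ to $\max B+1$ has at most $n$ arcs and defines a local frame. Every local frame has a corresponding path of equal price and no smaller value.

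Let $\delta=1/21$. Consider the budgets $p=(1+\delta)^j$, for $j=0,1,\dots$, up to the first that exceeds $n\sigma+mc(T)$. For each budget, round the arc prices down to multiples of $\delta p/n$. Dynamic programming over $21n+1$ price levels finds a path of largest value among those of rounded price at most $p$. Its true price is at most $(1+\delta)p$, and its value is at least that of every local frame of price at most $p$.

List these frames, together with a best frame of price zero. If $\pi(G)=0$, the latter serves for $G$. Otherwise $\pi(G)\ge1$, and the smallest budget $p\ge\pi(G)$ gives a frame of price at most $(1+\delta)^2\pi(G)\le1.1\,\pi(G)$. Removing dominated entries and ties makes the list strictly increasing. □

## Appendix B. Proof of Proposition 3

Assume $m\ge1$ and let $K=6m$. Replace each element $e$ by $\lfloor K\mu_e\rfloor$ adjacent copies. We color some of the copies with $K$ colors, using the procedure in the proof of [3, Theorem 3.1], which we recall.

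Insert the copies at their positions one at a time, in order of non-increasing weight. We maintain two properties of the inserted copies:

- (i) two copies of the same color have at least $K-1$ copies between them;
- (ii) any $3K-2$ consecutive copies contain every color.

An insertion preserves (i). Suppose that some $3K-2$ consecutive copies miss a color. By (i), the middle $K$ of them carry no color twice. Only $K-1$ colors can occur there, so one of these copies is uncolored. Give it the missing color. This preserves (i), because the $K-1$ copies on each side of it lack that color. Repeat until (ii) holds. Colors are never changed, so the procedure takes polynomial time.

A group has at most $K$ copies, so by (i) it contains at most one copy of each color. All copies together cost at most $K\sum_e\mu_e\kappa_e$. Let $Q$ consist of the elements with a copy in the cheapest color class. Then $Q$ has at most one element per group and satisfies the cost bound.

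To prove (11), fix $\theta>0$ and let $E_\theta=\{e\in E:w_e\ge\theta\}$. Consider the moment when exactly the copies of weight at least $\theta$ have been inserted. The copies of $E_\theta$ are then consecutive, and there are at least $K\mu(E_\theta)-m$ of them. By (ii),

$$|Q\cap E_\theta|\ \ge\ \frac{K\mu(E_\theta)-m}{3K}-1=\frac{\mu(E_\theta)}3-\frac{19}{18}.$$

Integrate over $\theta\in(0,\Delta]$. The left side gives at most $w(Q\cap E)$, and the right side gives the right side of (11). □

## Appendix C. Proof of Proposition 5

We split the demands into pieces with time windows, and then schedule the pieces by a maximum flow.

**Windows.** Fix a demand with $d=d_{it}>0$, and write $P(k)=x_{it}([1,k])$, with $P(0)=0$. Identify the demand with the real interval $(0,d)$. Give the point $\theta\in(0,d)$ the window $[l(\theta),r(\theta)]$, where

$$l(\theta)=\min\{k:4P(k)\ge\theta\},\qquad r(\theta)=\min\{k:4P(k)\ge3d+\theta\}.$$

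Then $1\le l(\theta)\le r(\theta)\le t$. Grouping points with equal windows gives $O(n)$ pieces. Moreover,

$$l(\theta)\le a\iff\theta\le4P(a),\qquad r(\theta)>a\iff\theta>d-4\big(d-P(a)\big).$$

So at most $4P(a)$ units have a window that meets $[1,a]$, and at most $4(d-P(a))$ units have a window that meets $[a+1,n]$. Any schedule that respects the windows therefore satisfies (16).

The same equivalences show that the quantity whose window lies in an interval $V=[a+1,a']$ is

$$\big(d-4P(a)-4(d-P(a'))\big)^+=\big(d-4x_{it}(T\setminus V)\big)^+.$$

For $X\subseteq T$, let $p(X)$ be the total size of the pieces, over all demands, whose windows lie in $X$. Then $p(V)=R(V)$ for every interval $V$.

**Flow.** Build a network with the following arcs:

- from the source to each piece, with capacity equal to its size;
- from each piece to each period of its window, with infinite capacity;
- from each period $t$ to its cycle, with capacity $c_t(S)$ if $t\in U$ and 0 otherwise;
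- from each cycle to the sink, with capacity $A$.

By the max-flow min-cut theorem, all pieces can be scheduled if and only if $p(X)\le\operatorname{cap}_{S,U}(X)$ for every $X\subseteq T$.

Fix $X$, and add to it every cycle whose term in (2) equals $A$. This leaves the capacity unchanged and does not decrease $p$, so it suffices to treat the enlarged set. Let $V_1,\dots,V_s$ be its maximal intervals.

A cycle whose term equals $A$ now lies in a single $V_j$. In every other cycle the truncation at $A$ has no effect. The capacity is thus additive over the $V_j$. So is $p$, because windows are intervals. Therefore

$$p(X)=\sum_jR(V_j)\le\sum_j\operatorname{cap}_{S,U}(V_j)=\operatorname{cap}_{S,U}(X).$$

A maximum flow gives the required $x'$. □

## Appendix D. Proof of Proposition 6

We group the demands into few lots and describe each lot by two linear constraints. A basic solution then has few setups.

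**Lots.** Consider an item $i$ with positive total demand. Let $\tau_1$ be its first period with positive demand. Given $\tau_j$, let $\tau_{j+1}$ be the first period with $\sum_{\tau_j<k\le\tau_{j+1}}y_{ik}>1/4$. If there is none, set $\tau_{j+1}=n+1$ and stop. The demands of item $i$ in $[\tau_j,\tau_{j+1})$ form a *lot*.

By (4) and (5), $\sum_{k\le\tau_1}y_{ik}\ge1$. Each further lot accounts for a further mass of more than $1/4$. Item $i$ thus has at most $4\sum_ky_{ik}$ lots, and there are at most $4N(y)$ lots in total.

Consider a lot $\ell$ of item $i$ with periods $[\tau,\tau')$. By construction,

$$\sum_{\tau<k<\tau'}y_{ik}\le\tfrac14.\tag{D.1}$$

Let $D_\ell(k)$ be the quantity of the lot that is due in period $k$ or later. Let $q'_{\ell k}$ be the quantity that $x'$ produces for the lot in period $k$.

**A linear system.** Introduce variables $q_{\ell k}\ge0$ for the periods $k\in U$ with $D_\ell(k)>0$. Impose

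$$\sum_kq_{\ell k}=D_\ell(1),\qquad\sum_{k>\tau}\frac{q_{\ell k}}{D_\ell(k)}\le1\qquad\text{for each lot }\ell,\tag{D.2}$$

$$\sum_\ell q_{\ell k}=\sum_\ell q'_{\ell k}\qquad\text{for each }k\in U.\tag{D.3}$$

*Every solution of this system meets the demands on time.* The function $D_\ell$ is non-increasing. For $a>\tau$ we therefore have

$$\sum_{k\ge a}q_{\ell k}\le D_\ell(a)\sum_{k\ge a}\frac{q_{\ell k}}{D_\ell(k)}\le D_\ell(a).$$

For $a\le\tau$ the same bound holds because $D_\ell(a)=D_\ell(1)$. Total production equals total demand, so cumulative production always covers cumulative demand. Allocating production first-in first-out gives quantities that fit $(S,U)$, since (D.3) preserves the total production of each period.

*The vector $q'$ solves the system.* Only the inequality in (D.2) needs proof. By (16) and (5), for every $a>\tau$,

$$\sum_{k\ge a}q'_{\ell k}\le4\sum_{t\in[\tau,\tau')}\ \sum_{k=a}^{t}d_{it}y_{ik}=4\sum_{k\ge a}y_{ik}D_\ell(k).\tag{D.4}$$

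The set $E=\{k>\tau:D_\ell(k)>0\}$ is an interval contained in $(\tau,\tau')$, and $1/D_\ell$ is positive and non-decreasing on it. We can thus write $1/D_\ell(k)=\sum_{a\in E,\,a\le k}\eta_a$ for $k\in E$, with all $\eta_a\ge0$. Multiply (D.4) by $\eta_a$ and sum over $a\in E$. With (D.1), this gives

$$\sum_{k\in E}\frac{q'_{\ell k}}{D_\ell(k)}\le4\sum_{k\in E}y_{ik}\le1.$$

**Counting setups.** Let $h_i(k)=\sum_{a\ge k}hc_{ia}$, and let $i(\ell)$ be the item of lot $\ell$. The holding cost of $q$ is the affine function

$$\sum_{\ell,k}h_{i(\ell)}(k)\,q_{\ell k}-\sum_{i,t}h_i(t)\,d_{it}.$$

Minimize it over (D.2)–(D.3) and take a basic optimal solution. Its holding cost is at most $H(x')$. Its number of positive variables is at most the number of constraints, which is at most $8N(y)+|U|$. Each positive variable requires at most one setup. □

## Appendix E. Proof of Theorem 3

We adapt the label cover reduction of Chakrabarty et al. [5] for capacitated network design. We put it in transportation form, in the spirit of [7], and make it work with bounded costs.

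**Label cover.** An instance consists of a $D$-regular bipartite graph with $\nu$ vertices on each side, a label set $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each edge $e=(a,b)$. A labeling of the vertices satisfies $e$ if $\varphi_e$ maps the label of the left vertex $a$ to the label of the right vertex $b$.

We use the following known result. There is a constant $c_0$ such that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can, even when $D,|\Sigma|\le\delta^{-c_0}$. This is parallel repetition [17] applied to the regular instances of Feige [10]. The degrees on the two sides are made equal by duplicating vertices.

Set $c=1/(4c_0+2)$, $g=\rho^c$, $\delta=1/(600g^2)$ and $\omega=D|\Sigma|$. For large $\rho$ we have $16g\omega\le\rho$.

**Construction.** Create a period $[v,\lambda]$ for each vertex $v$ and label $\lambda$, and a period $[b]$ for each right vertex $b$. Order the periods arbitrarily and give each the capacity $D$. All demands are due in the last period. There are three kinds of items:

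- Each left vertex $a$ is an item with demand $D$. Its setup cost is $\omega$ in the periods $[a,\lambda]$.
- Each pair $(e,\lambda)$, with $e=(a,b)$, is an item with demand 1. Its setup cost is 1 in $[a,\lambda]$ and in $[b,\varphi_e(\lambda)]$.
- Each pair $(b,\lambda)$, with $b$ a right vertex, is an item with demand $D$. Its setup cost is 1 in $[b,\lambda]$ and $\omega$ in $[b]$.

All other setups cost $\rho$ and are called *irregular*. Total demand equals total capacity, so the instance is feasible.

**If all edges can be satisfied.** Let $\lambda_v$ be the label of $v$ in such a labeling. Produce each item $a$ in $[a,\lambda_a]$, each item $(e,\lambda_a)$ with $e=(a,b)$ in $[b,\lambda_b]$, and each item $(b,\lambda_b)$ in $[b]$. Produce every other item $(e,\lambda)$ in $[a,\lambda]$, and every other item $(b,\lambda)$ in $[b,\lambda]$. All capacities are respected, and the cost is at most $2\nu\omega+\nu D|\Sigma|+\nu|\Sigma|\le4\nu\omega$.

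**If a solution costs at most $4g\nu\omega$.** Such a solution has at most $\nu/4$ irregular setups. Let $L(a)$ be the set of labels $\lambda$ for which item $a$ is produced in $[a,\lambda]$. Let $L(b)$ be the set of labels $\lambda$ for which item $(b,\lambda)$ is produced in $[b]$. These lists have total size at most $4g\nu$. Call a vertex *heavy* if its list has more than $16g$ labels. At most $\nu/4$ vertices are heavy.

Discard all production under irregular setups, all production of item $a$ for heavy $a$, and all production in $[b]$ for heavy $b$. This removes at most $\nu D/2$ units. Reset the lists of heavy vertices to be empty.

Call a pair $(e,\lambda)$ with $e=(a,b)$ *good* if $\lambda\in L(a)$ and $\varphi_e(\lambda)\in L(b)$. Let $G$ be the number of good pairs. Consider the set of periods

$$X=\{[a,\lambda]:\lambda\in L(a)\}\cup\{[b,\lambda]:\lambda\notin L(b)\}.$$

The remaining production of the following items lies entirely in $X$:

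- all items $a$;
- the items $(e,\lambda)$ with $\lambda\in L(a)$ that are not good;
- the items $(b,\lambda)$ with $\lambda\notin L(b)$.

Their total demand is $\nu D+D|X|-G$, while $X$ has capacity $D|X|$. At most $\nu D/2$ units were discarded, so $G\ge\nu D/2$.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each good pair satisfies its edge with probability at least $1/(16g)^2$, and these events are disjoint for a fixed edge. The expected fraction of satisfied edges is thus at least $1/(512g^2)>\delta$.

A $g$-approximation algorithm would therefore distinguish the two cases of label cover. □
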